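# Lower Bounds for Training Non-Differentiable Networks via Discrete Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation differentiates a smooth network for the price of a few forward passes. For networks with hard thresholds, one must choose between cheap backward rules with no general guarantee and forward-only estimators whose cost grows with the number $d$ of parameters. We show that this gap cannot be closed, assuming that one-way functions exist and that batches of discrete logarithms cannot be computed polynomially faster than by generic methods. Under these assumptions, an algorithm that reads the entire network needs $\gamma^2d^{1-o(1)}$ times the cost of a forward pass to find a direction with cosine $\gamma$ to the smoothed gradient. Forward-only probing attains this tradeoff. The hard networks have size nearly linear in $d$, and their loss is a single quantized planar jump whose smoothed gradient has constant norm. It follows that the smoothed gradient of an $n$-weight threshold network needs time $n^{2-o(1)}$. A corresponding bound holds for training a quantized quadratic with condition number one. For networks of constant depth, the overhead is at least $d^{1/2-\epsilon}$. We prove that the discrete logarithm assumption holds in the generic group model.

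## 1 Introduction

A network with spikes, quantized weights, or hard routing has no useful ordinary gradient. A standard substitute is the gradient of a local average of its loss. Score-function estimators and evolution strategies estimate this vector from loss values (Williams, 1992; Nesterov and Spokoiny, 2017). Le (2026) relates the mean direction of PolyStep to such a gradient and identifies the main obstacle to scale: each fresh step needs a number of evaluations proportional to the search dimension.

For an algorithm that sees only loss values, dimension-dependent costs are well understood (Duchi et al., 2015). In practice, however, the optimizer also has the wiring, the weights, and every activation. Straight-through rules, surrogate gradients, relaxations, and control variates all try to exploit this information (Bengio et al., 2013; Neftci et al., 2019; Jang et al., 2017; Tucker et al., 2017). For arithmetic circuits, the same information removes the dimension factor completely (Baur and Strassen, 1983). We therefore ask: *does any algorithm do for threshold networks what backpropagation does for smooth ones?*

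Counting queries cannot give a negative answer, because reading the whole network takes about as long as one forward pass. The obstruction has to be computational. We show that a fast gradient estimator would compute many discrete logarithms faster than generic algorithms can. We make three contributions:

- We determine the tradeoff between time and gradient accuracy. An estimator with overhead $d^\kappa$ and expected cosine $d^{-\beta}$ must satisfy $\kappa+2\beta\geq1$, and forward-only probing attains this boundary. In the worst case, a backward rule that runs in nearly linear time is as accurate as one random probe, up to factors $d^{o(1)}$. At constant depth we obtain $\kappa+2\beta\geq1/2$ (Sections 4.1–4.4).
- We deduce that the product of time and variance of the score-function estimator is optimal up to factors $d^{o(1)}$. We also extend the bound to smoothing of every weight, and to training by any method (Section 4.5).
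- We prove the discrete logarithm assumption for generic algorithms, including in the composite-order groups needed for the sharp bound (Section 4.6).

The reductions and the generic bound are proved in full. The lower bounds on running time are conditional, and they concern worst-case networks. Section 6.2 discusses their scope.

## 2 Problem Setting

A *threshold network* is a directed acyclic graph whose sources hold real parameters $\theta_1,\ldots,\theta_d$. Every other node computes $\mathbf 1\{c_0+\sum_jc_jy_j\geq0\}$ from its predecessors $y_j$, with integer weights. The loss $\mathcal L(\theta)$ is an affine function of these binary nodes, with rational coefficients. In the main theorem it is the value of one node.

The *size* $s\geq d$ is the bit length of a description listing the nonzero weights. For the networks we construct, a forward pass takes time $s$ up to logarithmic factors. A Boolean circuit can be rewritten as a threshold network with logarithmic overhead, and we use the two interchangeably.

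Let $Z\sim N(0,I_d)$. The *smoothed gradient* at the origin is
$$
g=\nabla_\theta\,\mathbb E\,\mathcal L(\theta+Z)\big|_{\theta=0}=\mathbb E[\mathcal L(Z)Z].
$$
For two losses, Cauchy–Schwarz applied to $\langle e,Z\rangle$ with $\|e\|=1$ gives
$$
\|g_1-g_2\|^2\leq\mathbb E\big(\mathcal L_1(Z)-\mathcal L_2(Z)\big)^2. \tag{1}
$$

We ask an estimator to work only on the simplest discontinuous landscape, the planar jump of Le (2026, Section 4.2). This restriction strengthens the lower bounds.

**Definition 2.1 (Near-planar network).** A network is *near-planar* if its loss takes values in $\{0,1\}$ and, for some unit vector $u$,
$$
\Pr\big[\mathcal L(Z)\neq\mathbf 1\{\langle u,Z\rangle\geq0\}\big]\leq d^{-6}.
$$

The exact planar jump has smoothed gradient $u/\sqrt{2\pi}$. By Eq. 1, a near-planar network satisfies
$$
\big\|g-u/\sqrt{2\pi}\big\|\leq d^{-3},\qquad \big\|g/\|g\|-u\big\|\leq6d^{-3}. \tag{2}
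$$

**Definition 2.2 (Estimator).** Let $\kappa,\beta\geq0$. A *$(\kappa,\beta)$-estimator* for a class of networks is a randomized RAM algorithm that receives the full description of a network. For all large $d$ and every network in the class, it runs in time $O(d^\kappa s)$ and returns a vector $v$, written in fixed-point binary, with
$$
\mathbb E\|v\|^2\leq1,\qquad \mathbb E\langle v,g\rangle\geq d^{-\beta}\|g\|.
$$

We call $\mathbb E\langle v,g\rangle/\|g\|$ the *alignment*. For unit outputs it is the expected cosine. The estimator may be biased and may process the description in any way.

All asymptotic statements are for $d\to\infty$ with the exponents fixed. Table 1 lists the recurring symbols.

**Table 1.** Core notation.

| Symbol | Meaning |
|---|---|
| $d$, $s$ | Number of parameters and network size |
| $\mathcal L$, $g$ | Loss and smoothed gradient at the origin |
| $d^\kappa$, $d^{-\beta}$ | Time overhead and alignment |
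| $h$, $a$ | Group generator and vector of unknown logarithms |
| $\mathsf C$ | Circuit for $z\mapsto\langle a,z\rangle$ |
| $w$, $r=a-w$ | Current estimate of $a$ and its residual |
| $Q$, $\mathcal N_w$ | Quantizer and the network built from $\mathsf C$ and $w$ |

## 3 Algorithm

The reduction receives group elements that hide an integer vector $a$. It builds a network whose smoothed gradient points toward $a$, and then recovers $a$ by calling the estimator repeatedly. This section describes the construction. Section 4 analyzes it.

### 3.1 A Hidden Linear Form

A *group family* is a randomized procedure that, given $d$, runs in time $d^{o(1)}$ and returns a cyclic group. Its output consists of a generator $h$, the factored group order, and a circuit that multiplies elements, each of which has a unique encoding.

The *batch logarithm problem* is to recover
$$
a\in\{0,\ldots,d^3-1\}^d\qquad\text{from}\qquad h^{a_1},\ldots,h^{a_d}.
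$$
The baby-step giant-step method solves it in time $d^{2+o(1)}$. It stores $d^2$ consecutive powers of $h$ and takes $d$ giant steps for each input.

For $z\in\{\pm1\}^d$, we can compute
$$
\prod_i(h^{a_i})^{z_i}=h^{\langle a,z\rangle} \tag{3}
$$
without knowing $a$. One logarithm then yields $\langle a,z\rangle$. Section 4.3 constructs a small circuit $\mathsf C$ for this map, whose output is an integer of $O(\log d)$ bits. We call $\mathsf C$ *accurate* if $\mathsf C(z)=\langle a,z\rangle$ for all but a fraction $d^{-10}$ of sign vectors, and *exact* if there are no exceptions.

### 3.2 The Network

Let $\ell=\lceil\log_2d\rceil$ and $\operatorname{sign}(0)=1$. Define digits and a quantizer by
$$
z_k(x)=\operatorname{sign}\Big(x-\sum_{j<k}2^{\ell-j}z_j(x)\Big),\qquad
Q(x)=\sum_{k=1}^{8\ell}2^{\ell-k}z_k(x).
$$
Each digit needs one threshold node. For $|x|\leq2^\ell$, induction shows that the error after $k$ digits is at most $2^{\ell-k}$. Hence
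$$
|Q(x)-x|\leq d^{-7}\qquad\text{for }|x|\leq d. \tag{4}
$$

Apply these maps to each coordinate of $\theta$. For a dyadic vector $w$ with $O(\log d)$ bits per entry, let $\mathcal N_w$ be the network with loss
$$
\mathcal L_w(\theta)=\mathbf 1\Big\{\sum_{k=1}^{8\ell}2^{\ell-k}\big[\mathsf C(z_k(\theta))-\langle w,z_k(\theta)\rangle\big]\geq0\Big\}.
$$
It consists of the quantizers, $8\ell$ copies of $\mathsf C$, and one output node. If $\mathsf C$ is exact, then
$$
\mathcal L_w(\theta)=\mathbf 1\{\langle a-w,Q(\theta)\rangle\geq0\}.
$$

### 3.3 Extraction Step

A biased estimator may never reveal some part of $a$ on one fixed network. We therefore subtract what has been learned and call it again on the residual.

> **Algorithm 1.** Recovering a linear form from a gradient estimator.
>
> **Input:** a circuit $\mathsf C$, an estimator, and a power of two $\gamma\in[d^{-\beta}/2,d^{-\beta}]$.
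>
> Set $w=0$ and $N=\lceil160\gamma^{-2}\ln d\rceil$. Repeat at most $N+1$ times:
>
> 1. Evaluate $\mathsf C(z)-\langle w,z\rangle$ at $O(\log d)$ random sign vectors. Use these values to choose a scale $R$, either zero or a power of two, that estimates $\|a-w\|$.
> 2. If $R<1/8$, return the integer vector nearest to $w$.
> 3. Run the estimator on $\mathcal N_w$ to obtain $v$.
> 4. Round each entry of $\gamma Rv/2$ toward zero to a multiple of $2^{-4\ell}$, and add the result to $w$.
> 5. If $\|w\|>d^5$, abort.

We also abort if a call to the estimator exceeds its time bound.

## 4 Theoretical Analysis

We first record what forward passes achieve. We then show that a better estimator recovers any linear form from a circuit in less time than $d$ evaluations would take. Finally, we construct circuits for which this would solve the batch logarithm problem in subquadratic time.

### 4.1 What Forward Passes Achieve

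The following calculation is standard.

**Proposition 4.1 (Forward-only tradeoff).** *Let $\mathcal L$ be measurable with values in $[0,1]$. For $1\leq K\leq d$, a total of $K$ loss evaluations gives a vector $v$ with $\mathbb E\|v\|^2\leq1$ and alignment $\|g\|\sqrt{K/(2d)}$.*

*Proof.* Let $\widehat g=K^{-1}\sum_{j\leq K}\mathcal L(Z_j)Z_j$, with independent Gaussian $Z_j$. Then $\mathbb E\widehat g=g$, and Eq. 1 gives $\|g\|\leq1$. Thus $\mathbb E\|\widehat g\|^2\leq\|g\|^2+d/K\leq2d/K$. Take $v=\widehat g\sqrt{K/(2d)}$. ∎

On near-planar networks, $\|g\|\geq1/3$. Taking $K\approx d^\kappa$ attains the line $\kappa+2\beta=1$, up to logarithmic factors.

### 4.2 From Gradient Estimates to Exact Recovery

**Proposition 4.2 (Extraction).** *Let $\|a\|_\infty\leq d^3$, and let $\mathsf C$ be an accurate circuit of size at most $s_0$, where $d\leq s_0\leq d^2$. For $w\neq a$, the network $\mathcal N_w$ is near-planar with normal $(a-w)/\|a-w\|$ and has size at most $s_0d^{o(1)}$. Given a $(\kappa,\beta)$-estimator for these networks with $\beta<1/2$, Algorithm 1 returns $a$ with probability $1-o(1)$ in time $d^{\kappa+2\beta+o(1)}s_0$.*

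*Proof.* Write $r=a-w$ and $u=r/\|r\|$. The size bound follows from the construction.

*Near-planarity.* Each digit $z_k$ is an odd function outside a finite set, so $z_k(Z)$ is uniform on $\{\pm1\}^d$. Some copy of $\mathsf C$ errs with probability at most $8\ell d^{-10}$. Some $|Z_i|$ exceeds $d$ with probability at most $2de^{-d^2/2}$. Otherwise Eq. 4 gives $|\langle u,Q(Z)-Z\rangle|\leq d^{-13/2}$. The loss can then differ from the planar jump only if $|\langle u,Z\rangle|\leq d^{-13/2}$, which has probability at most $d^{-13/2}$. The three probabilities sum to at most $d^{-6}$.

*The scale.* For uniform $z$,
$$
\mathbb E\langle r,z\rangle^2=\|r\|^2,\qquad \mathbb E\langle r,z\rangle^4\leq3\|r\|^4.
$$
A median of means of $O(\log d)$ samples therefore estimates $\|r\|^2$ within a factor of two. The failure probability, including circuit errors, is at most $d^{-3}$. Halve the estimate, take its square root, and round down to a power of two. This gives
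$$
\|r\|/4\leq R\leq\|r\|. \tag{5}
$$
There are at most $d^{1+o(1)}$ rounds, so Eq. 5 holds in all of them with probability $1-o(1)$. If the algorithm then stops in line 2, we have $\|r\|<1/2$, and the output is $a$.

*Contraction.* Suppose Eq. 5 holds and $R\geq1/8$. Write the rounded increment as $\gamma R\widetilde v/2$. Since $\gamma\geq d^{-1/2}$ for large $d$, we have $\|\widetilde v\|\leq\|v\|$ and $\|\widetilde v-v\|\leq16d^{-3}$. Eq. 2 gives
$$
\mathbb E\langle\widetilde v,u\rangle\geq\gamma-22d^{-3}\geq\gamma/2.
$$
Conditional on the past, the next residual $r^+$ satisfies
$$
\mathbb E\|r^+\|^2\leq\|r\|^2-\frac{\gamma^2R\|r\|}{2}+\frac{\gamma^2R^2}{4}
\leq\Big(1-\frac{\gamma^2}{16}\Big)\|r\|^2. \tag{6}
$$

*Termination.* Let $Y_n$ be the squared residual after $n$ updates if those updates occur and Eq. 5 holds in each. Set $Y_n=0$ otherwise. By Eq. 6, this is a nonnegative supermartingale with $Y_0\leq d^7$ and $\mathbb EY_N\leq d^{-3}$. The maximal inequality bounds the probability of an abort in line 5, with all scales correct, by $O(d^{-3})$. Markov's inequality gives $Y_N<1/64$ with probability $1-O(d^{-3})$. On these events the algorithm stops in line 2 by round $N+1$.

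Each round costs $d^{\kappa+o(1)}s_0$, and there are $d^{2\beta+o(1)}$ rounds. ∎

### 4.3 Computing One Logarithm at the Amortized Price

The best known cost of the batch is about $d^2$, or $d$ per logarithm. For a sharp bound, $\mathsf C$ must take one logarithm at this amortized price, and we must build it in time below $d^2$. There are two obstacles.

First, an isolated logarithm in a range of length $d^3$ costs $d^{3/2}$. We reduce this cost by storing endpoints of random walks in the weights. The method is Pollard's (1978) kangaroo algorithm with precomputation (Bernstein and Lange, 2012; Corrigan-Gibbs and Kogan, 2018). Appendix A proves the circuit version that we need.

**Lemma 4.3 (Logarithm circuit).** *Assume one-way functions exist, and fix $\eta>0$. Let $f$ be an efficiently computable element of a group from a group family. Let $B,T\leq d^{O(1)}$ be positive integers with $T^2\leq B$ and $4B\leq\operatorname{ord}(f)$. In time $(B/T)d^\eta$, one can construct a circuit of size $(T+B/T^2)d^\eta$ that, with probability $1-o(1)$, maps $f^x$ to $x$ for every integer $0\leq x<B$.*

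Second, the sum $\langle a,z\rangle$ typically has a range $\sqrt d$ times as long as that of one $a_i$. Searching this longer range would lose half of the exponent. We avoid the loss by using a group whose order has two prime factors, each about $d^3$. The Pohlig–Hellman (1978) decomposition then recovers the long sum from two logarithms of the original length.

**Proposition 4.4 (Circuits for the hidden form).** *Fix a rational $0<\delta<1/5$. In each case below, $\mathsf C$ can be constructed from the batch instance in time $O(d^{2-\delta/2})$, with success probability $1-o(1)$.*

*(a) The order is $qq'$ for distinct primes $q,q'\in[d^3,2d^3]$, and one-way functions exist. Then $\mathsf C$ is exact and has size at most $d^{1+2\delta}$.*

*(b) The order is as in (a), and the group is given as a subgroup of $\mathbb Z_p^*$. Then $\mathsf C$ is exact, has size at most $d^{3/2+2\delta}$, and has depth depending only on $\delta$.*

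*(c) The order is a prime in $[d^4,d^5]$, and one-way functions exist. Then $\mathsf C$ is accurate and has size at most $d^{3/2+2\delta}$.*

*Proof.* (a) The element $f=h^{q'}$ has order $q$. Compute the constants $f^{\pm a_i}$ from the input by exponentiation. As in Eq. 3, a circuit of size $d^{1+o(1)}$ maps $z$ to $f^{\langle a,z\rangle}$.

Apply Lemma 4.3 with $B=\lfloor q/4\rfloor$, $T=\lceil d^{1+\delta}\rceil$, and $\eta=\delta/4$. The construction takes time $O(d^{2-3\delta/4})$ and gives size $O(d^{1+5\delta/4})$. Five translates of $[0,B)$ cover $\mathbb Z_q$. Run the circuit on the five translated inputs, and select a correct answer by exponentiation. This gives $\langle a,z\rangle\bmod q$.

Repeat with the primes exchanged. Since $|\langle a,z\rangle|<d^4<qq'/2$, the Chinese remainder theorem determines the integer $\langle a,z\rangle$.

(b) Replace the walks by a parallel baby-step giant-step search. Appendix B gives the construction.

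(c) Hoeffding's inequality gives $|\langle a,z\rangle|<d^{7/2}\ln d$ outside a fraction $2e^{-(\ln d)^2/2}$ of sign vectors. Apply Lemma 4.3 with $f=h$, $B=2\lceil d^{7/2}\ln d\rceil$, $T=\lceil d^{3/2+\delta}\rceil$, and $\eta=\delta/4$. Feed it the product in Eq. 3 multiplied by $h^{B/2}$, and subtract $B/2$ from its output. The time is $d^{2-3\delta/4+o(1)}$ and the size is $d^{3/2+5\delta/4+o(1)}$. ∎

### 4.4 The Conditional Lower Bound

We now state the hardness assumption. It says that the baby-step giant-step exponent is optimal, and it is needed for only one group family.

**Assumption 1 (Hardness of batch logarithms).** For the group family in question and every $\epsilon>0$, no randomized algorithm with running time $O(d^{2-\epsilon})$ solves the batch logarithm problem with probability at least $2/3$ for every $a$ and all large $d$.

A candidate for case (a) is the product of two unrelated elliptic curve groups of prime order. The problem is then to recover $d$ secret keys, each used on both curves. A candidate for (b) is a subgroup of $\mathbb Z_p^*$, where $p$ has about $\log^4d$ bits. Case (c) is the usual short-exponent problem in one group of prime order.

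**Theorem 4.5 (No cheap smoothed gradients).**

*(a) Suppose one-way functions exist and Assumption 1 holds for some family as in Proposition 4.4(a). Then, for every $\epsilon>0$, near-planar networks of size at most $d^{1+\epsilon}$ have no $(\kappa,\beta)$-estimator with*
$$
\kappa+2\beta<1.
$$

*(b) Suppose Assumption 1 holds for some family as in Proposition 4.4(b). If $\kappa+2\beta<1/2$, there is a constant $D$ such that near-planar networks of depth at most $D$ have no $(\kappa,\beta)$-estimator.*

*(c) Suppose one-way functions exist and Assumption 1 holds for some family as in Proposition 4.4(c). Then near-planar networks have no $(\kappa,\beta)$-estimator with $\kappa+2\beta<1/2$.*

*Proof.* Suppose that the estimator exists. After slightly increasing the exponents, we may take them to be rational.

For (a), choose a rational $0<\delta<1/5$ with $3\delta<\min\{\epsilon,\,1-\kappa-2\beta\}$. Build $\mathsf C$ by Proposition 4.4(a). The networks $\mathcal N_w$ have size at most $d^{1+2\delta+o(1)}\leq d^{1+\epsilon}$. By Proposition 4.2, we recover $a$ with probability $1-o(1)$ in total time
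$$
O(d^{2-\delta/2})+d^{\kappa+2\beta+1+2\delta+o(1)}=O(d^{2-\delta/2}).
$$
This contradicts Assumption 1.

For (b) and (c), choose $3\delta<1/2-\kappa-2\beta$. The second term becomes $d^{\kappa+2\beta+3/2+2\delta+o(1)}$, which gives the same contradiction. In (b), use the constant-depth quantizer of Appendix B. ∎

**Interpretation and scope.** Part (a) matches Proposition 4.1 along the whole tradeoff. In the worst case, full access to the network improves on loss evaluations by at most a factor $d^{o(1)}$. The cause is not a weak signal. The gradient has constant norm, and any one directional derivative can be estimated to constant accuracy with $O(1)$ forward passes. What fails is the ability to obtain all the partial derivatives together.

### 4.5 Variance, All Weights, and Training

Throughout this subsection, assume the hypotheses of Theorem 4.5(a).

**Corollary 4.6 (Time and variance).** *Let $\nu\geq0$. Suppose that, on every near-planar network, $\widehat g$ is computed in time $O(d^\kappa s)$ and satisfies*
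$$
\|\mathbb E\widehat g-g\|\leq1/4,\qquad \mathbb E\|\widehat g-\mathbb E\widehat g\|^2\leq d^\nu.
$$
*Then $\kappa+\nu\geq1$.*

*Proof.* By Eq. 2, $\mathbb E\langle\widehat g,g\rangle\geq\|g\|/8$ and $\mathbb E\|\widehat g\|^2\leq d^\nu+1$. Rescaling gives a $(\kappa,\beta)$-estimator for every $\beta>\nu/2$. ∎

The one-sample estimator $\mathcal L(Z)Z$ is unbiased and has variance at most $d$. Thus no control variate or relaxation improves its worst-case product of time and variance by a fixed power of $d$.

So far, only $\theta$ has been perturbed. Freezing the other weights is unnecessary.

**Corollary 4.7 (Smoothing every weight).** *Treat every source value, listed weight, and bias as a parameter with independent standard Gaussian noise. Let $n$ be their number, and let their base values have $O(\log n)$ bits. For every $\epsilon>0$, no algorithm with running time $O(n^{2-\epsilon})$ attains a fixed positive alignment on all such networks with loss in $\{0,1\}$ and gradient norm at least $1/3$.*

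*Proof.* We may assume $\epsilon<1$. Take $\mathcal N_w$ of size at most $d^{1+\epsilon/2}$. At each node with only binary inputs, double the weights and replace $c_0$ by $2c_0+1$. Its output is unchanged, and its preactivation has absolute value at least one.

A quantizer node has preactivation $c\theta_i$ plus an integer, where $c\geq1$. For Gaussian $\theta_i$, the value $c\theta_i$ lies within $d^{-16}$ of an integer with probability $O(d^{-16})$.

Multiply every weight and bias by $d^{20}$, and use these values and $\theta=0$ as the base point. With probability $1-O(d^{-14})$, all preactivations without weight noise have magnitude at least $d^4$, and weight noise changes each by less than $d^3$. Induction over the nodes then shows that the output is unchanged.

By Eq. 1, the gradient in all $n$ parameters is within $2d^{-3}$ of $(u,0)/\sqrt{2\pi}$. The first $d$ coordinates of the algorithm's output can therefore serve as $v$ in Proposition 4.2, with constant $\gamma$. There are $O(\log d)$ calls, each of cost $O(n^{2-\epsilon})=O(d^{2-\epsilon^2/2})$. This contradicts Assumption 1. ∎

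A training method need not estimate a gradient. The next result applies to every method.

**Corollary 4.8 (Training a quantized quadratic).** *Let $\epsilon>0$, and let $\kappa,\nu\geq0$ satisfy $\kappa+\nu<1$. Consider networks of size at most $d^{1+\epsilon}$ whose loss is exactly*
$$
\|Q(\theta)-b\|^2-\|b\|^2
$$
*for some $b$ with $1\leq\|b\|\leq4$. No algorithm with running time $O(d^\kappa s)$ returns, on all of them, a point $\theta$ with*
$$
\mathbb E\|Q(\theta)-b\|^2\leq(1-d^{-\nu})\|b\|^2.
$$

*Proof.* In Algorithm 1, set $\beta=\nu/2$ and $b=r/R$. Eq. 5 gives $1\leq\|b\|\leq4$. The loss equals $\|Q(\theta)\|^2-(2/R)\langle r,Q(\theta)\rangle$. It is affine in the digits, the pairwise products of digits of the same parameter, and the output bits of the exact circuits $\mathsf C$. It therefore has a network of size $s_0d^{o(1)}$.

Replace lines 3 and 4 by training this network and adding $RQ(\theta)$ to $w$. The entries of $w$ remain multiples of $2^{-7\ell-3}$. The new residual is $R(b-Q(\theta))$, so Eq. 6 holds. The remaining parts of Proposition 4.2 and Theorem 4.5(a) apply unchanged. ∎

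Even halving the squared error therefore costs $d^{1-o(1)}$ forward passes. Coordinate probing finds $b$ exactly with $d+1$.

**Remark 4.9 (Other kernels).** Suppose all coordinates of a smoothing kernel have the same continuous marginal density $\phi$, with $\phi(0)>0$. The product tail kernel of Le (2026), in full-space mode, has this property. The loss $\mathsf C(z_1(\theta))-\langle w,z_1(\theta)\rangle=\sum_ir_i\operatorname{sign}(\theta_i)$ has smoothed gradient exactly $2\phi(0)r$. The proof of Theorem 4.5(a) therefore applies to that kernel and these additive losses.

### 4.6 The Assumption in Generic Groups

A *generic algorithm* can multiply and divide group elements and observe all equalities among them, but cannot inspect their encodings (Maurer, 2005). Generic lower bounds for many logarithms are known in groups of prime order (Yun, 2015; Hhan, 2024). They do not directly cover our two-prime case, where a relation found modulo one prime can make a relation modulo the other cheap. Our circuit $\mathsf C$ exploits the same factorization. We show that this structure saves at most a logarithmic factor on the batch.

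**Theorem 4.10 (Generic hardness).** *There is a constant $c>0$ with the following property. Let the group order be a prime, or a product of two distinct primes, with every prime factor in $[d^3,d^5]$. There is a distribution of $a$ on which every generic algorithm with at most $c\,d^2/\log d$ group operations solves the batch logarithm problem with probability $o(1)$.*

Appendix C gives the proof. Our reduction is not generic, because it hands the multiplication circuit to the estimator. An estimator with $\kappa+2\beta<1$ would thus give a non-generic speedup in every group family of type (a).

## 5 Related Work

### 5.1 Cheap Gradients and Discrete Estimators

Baur and Strassen (1983) prove the cheap gradient principle for rational functions. Kakade and Lee (2018) give a version for subgradients under a qualification condition. The closest work is that of Bolte et al. (2023), who extend the principle to conservative gradients of locally Lipschitz definable programs. They also relate multiple directional derivatives to matrix multiplication and prove that finding two distinct Clarke subgradients is NP-hard. Those hardness results concern exact local information at kinks. Ours concerns a coarse approximation to the gradient of a smooth average, which can be computed in polynomial time.

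For Boolean circuits, Harel and Krishnamurthy (1987) relate simulation of all single faults to matrix multiplication. That problem concerns exact changes at a given input. Pervez (2018) observes that score-function estimators estimate degree-one Fourier coefficients. Failures of individual backward rules are also known: Le and Ngo (2026, Appendix B.4) give a straight-through update with the wrong sign. We know of no earlier superlinear lower bound, conditional or otherwise, that covers all estimators of a constant-norm smoothed gradient of an explicitly given threshold network.

### 5.2 Discrete Logarithms and Homomorphic Puzzles

Kuhn and Struik (2001) analyze the square-root saving available when many logarithms are computed together. Yun (2015) proves it optimal for generic algorithms, and Auerbach et al. (2020) study the consequences for encryption. Our count of informative equalities follows Yun (2015) and Hhan (2024). The lattice argument in Appendix C is the additional step needed for two moduli.

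Combining many hidden values and opening only their sum is the idea behind homomorphic time-lock puzzles (Malavolta and Thyagarajan, 2019). We use it in the opposite direction: differentiating the sum opens every value. Cryptographic obstacles to learning go back to Kearns and Valiant (1994). Their results give superpolynomial hardness of learning from examples, whereas we determine a polynomial exponent when the entire network is given.

## 6 Discussion

### 6.1 What the Analysis Explains

Backpropagation can read the coefficients of a linear form from any arithmetic circuit that evaluates it. Thresholds allow a network to evaluate the same form through discrete encodings, where the effect of one coefficient is expensive to isolate. The difficulty therefore lies in how the loss is computed, even when its landscape is a plane or a quadratic. A cheap backward rule with a guarantee must restrict the architecture or its weights. Assuming that the loss has a simple shape is not enough.

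### 6.2 Limitations

**Assumptions.** The time bounds are conditional. The sharp exponent uses the two-prime instance of Assumption 1, which we have not seen stated with these parameters. Theorem 4.10 is evidence for it, not a proof for a concrete group. The prime-order assumption gives overhead $d^{1/2-o(1)}$.

**Architectures.** The networks are sparse and specially constructed, and size counts only nonzero weights. The sharp bound uses polynomial depth. The results are compatible with surrogate gradients working well on typical spiking or quantized models.

**Optimization.** Theorem 4.5 bounds the cost of finding an aligned direction. Corollary 4.8 bounds the cost of training one class of losses. Neither gives a lower bound for every other goal, such as reaching a point with a small smoothed gradient.

### 6.3 Questions Suggested by the Results

At constant depth, the worst-case overhead lies between roughly $\sqrt d$ and $d$. Closing this gap by our method would require a parallel way to open one hidden value at its amortized price. It is also open whether networks with two or three threshold layers always have cheap smoothed gradients.

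## 7 Conclusion

Under the stated cryptographic assumptions, threshold networks have no general counterpart of backpropagation. Forward-only probing has the optimal worst-case tradeoff between time and gradient accuracy, up to factors $d^{o(1)}$, even among algorithms that read and analyze the whole network.

## Appendix A Proof of the Logarithm Circuit Lemma

**Construction.** Put $J=\lfloor B/T\rfloor\geq T$. First let $H$ be a uniformly random function from encodings to $\{1,\ldots,J\}$. A walk moves from $y$ to $yf^{H(y)}$. All exponents in the analysis lie in $[-B,3B)$. Since $\operatorname{ord}(f)\geq4B$, we may identify group elements with these integers, and walks are strictly increasing.

A *chain* consists of the first $T$ points of a walk whose starting exponent is uniform in $[-B,2B)$. Set $\mu=T^2/(3B)$. Compute $S=\lceil8/\mu\rceil$ chains with independent starts, and store each endpoint with its exponent.

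On input $f^x$, the circuit computes the first $2T$ points of the walk from $f^x$, recording their displacements from the start. It looks for a stored endpoint among them. At a match, the stored exponent minus the displacement equals $x$. To find matches, sort the $2T+S$ records by encoding and type with Batcher's (1968) network, and compare neighbors. Apart from evaluations of $H$, the size is $(T+S)d^{o(1)}$.

**One chain.** Fix $x\in[0,B)$, and let $X\subset[0,2B)$ be the first $T$ points of its walk. A chain that meets $X$ follows the same walk afterward, so the circuit finds its endpoint. Let $\pi$ be the probability that a chain meets $X$, given $H$.

Condition on $X$. Until it meets $X$, a chain evaluates $H$ only at fresh points. Its hitting probability therefore equals that of a free walk with independent uniform steps. Let $V$ count the visits of this free walk to $X$ during its first $T$ points. Its displacement is at most $B$, so each position equals each point of $X$ with probability exactly $1/(3B)$. Hence $\mathbb EV=\mu$.

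Let $u_n$ be the probability that a free walk from zero ever visits $n$. Then $u_0=1$, $u_n=0$ for $n<0$, and
$$
u_n=J^{-1}\sum_{i=1}^Ju_{n-i}\qquad(n\geq1).
$$
Thus $u_n=J^{-1}(1+1/J)^{n-1}\leq e/J$ for $1\leq n\leq J$. Averaging extends the bound to all $n\geq1$. The Markov property at the first visit gives $\mathbb E[V\mid V\geq1]\leq1+eT/J<4$. Consequently $\mathbb E\pi\geq\mu/4$.

**Two chains.** Condition on $X$ and on one entire chain. Their union has at most $2T$ points, and $H$ is unexposed elsewhere. A second chain is free until it meets this union, which happens with probability at most $2T\cdot T/(3B)=2\mu$. Therefore $\mathbb E\pi^2\leq2\mu\,\mathbb E\pi$. The Paley–Zygmund inequality gives
$$
\Pr[\pi\geq\mu/8]\geq\frac{(\mathbb E\pi)^2}{4\,\mathbb E\pi^2}\geq\frac1{32}.
$$
On this event, one of the $S$ chains meets $X$ with probability at least $1-1/e$. The circuit therefore succeeds on $x$ with probability at least $1/64$.

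Use $\lceil\ln^2d\rceil$ independent copies of $H$ and its table. By a union bound, the combined circuit succeeds on every $x\in[0,B)$ except with probability $d^{-\omega(1)}$.

**Removing the random function.** One-way functions imply pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). These are computable in time polynomial in the key length. No polynomial-time algorithm with oracle access distinguishes them from random functions with non-negligible advantage.

Choose key length $d^{\eta'}$, with $\eta'>0$ small enough that one evaluation has a circuit of size $d^{\eta/2}$. With oracle access to $H$, one can sample the group, build the tables, and test all $B$ inputs in time $d^{O(1)}$. This is polynomial in the key length. Replacing $H$ by a pseudorandom function therefore changes the success probability negligibly.

The resulting size is $(T+S)d^{\eta/2+o(1)}$, and the construction time is $STd^{\eta/2+o(1)}$. Since $S=O(B/T^2)$, Lemma 4.3 follows. ∎

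## Appendix B The Constant-Depth Construction

We use two known results.

1. Iterated integer multiplication, division with remainder, and sorting have polynomial-size threshold circuits of constant depth, constructible in polynomial time (Hesse et al., 2002; Chandra et al., 1984).
2. Columnsort sorts $n$ records in four rounds. Each round sorts disjoint groups of $O(n^{2/3})$ records, and the wiring between rounds is fixed (Leighton, 1985). Padding by a constant factor meets its divisibility conditions.

Fix a small $\eta>0$. Applying the second result recursively a constant number of times reduces the sorting of $n\leq d^2$ records to sorters on at most $d^\eta$ records. By the first result, records of $d^{o(1)}$ bits can therefore be sorted in constant depth and size $nd^{O(\eta)}$.

**Products.** Let $f=h^{q'}$. Elements of $\mathbb Z_p^*$ have $d^{o(1)}$ bits. Compute $y=f^{\langle a,z\rangle}$ by a multiplication tree of fan-in $d^\eta$, reducing modulo $p$ at every node. The depth is $O(1/\eta)$ and the size is $d^{1+O(\eta)}$.

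**Logarithms.** Let $m=\lceil\sqrt q\rceil=O(d^{3/2})$. For $0\leq i,j<m$, form the records $(f^j,j)$ and $(yf^{-mi},i)$. The first list is constant. Each entry of the second needs one multiplication by a constant.

Sort the lists together by element and type. Each adjacent pair with equal elements and different types outputs $(mi+j)\bmod q$, and the other pairs output zero. At least one pair matches, and every match gives $\langle a,z\rangle\bmod q$. A bitwise OR returns this residue. Repeat for $q'$ and apply the Chinese remainder theorem to the two $O(\log d)$-bit residues.

The total size and construction time are $d^{3/2+O(\eta)}$. Taking $\eta$ small relative to $\delta$ proves Proposition 4.4(b).

**Quantizers.** Given the first $k$ digits of $\theta_i$, its remaining error is affine in $\theta_i$ and those digits. The next $j$ digits are determined by comparing this error with $2^j-1$ equally spaced thresholds. Each digit is an affine function of these comparisons. With $j=\lceil\ell/4\rceil$, at most 32 stages compute all $8\ell$ digits. The $d$ quantizers have total size $d^{5/4+o(1)}$. Thus $\mathcal N_w$ has constant depth and the size used in Theorem 4.5(b). ∎

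## Appendix C Proof of Generic Hardness

We track a lattice coset that contains the secret. Whenever the lattice has a short dual vector, we disclose the corresponding linear form. This keeps every new equality unlikely, and a determinant argument limits the number of disclosures.

### C.1 Anti-Concentration on a Lattice Coset

For a lattice $\Lambda\subseteq\mathbb Z^d$, let $\Lambda^*$ be its dual within its linear span. Call $\Lambda$ *fine* if every nonzero vector of $\Lambda^*$ has length at least $1/2$. Write
$$
\rho_t(A)=\sum_{x\in A}e^{-\pi\|x\|^2/t^2},\qquad M=d^3/\ln d.
$$
Let $x\in\mathbb Z^d$ be random with probabilities proportional to $\rho_M(\{x\})$.

The next lemma combines Poisson summation, as in Micciancio and Regev (2007), with a sumset argument of the type used by Halász (1977).

**Lemma C.1.** *Let $\Lambda$ be fine, and let $\Lambda'\subset\Lambda$ have prime index $p\geq M$. For large $d$, conditional on $x$ lying in a coset of $\Lambda$, each coset of $\Lambda'$ has probability at most $36/M$.*

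*Proof.* Let $m$ be the rank of $\Lambda$. Packing balls of radius $1/4$ shows that $\Lambda^*$ has at most $(4t+1)^d$ vectors of length at most $t$. Hence
$$
\rho_{1/d}(\Lambda^*)\leq1+\sum_{i\geq1}(2i+3)^de^{-\pi d^2i^2/4}\leq\frac32. \tag{7}
$$

The component of $x$ orthogonal to the span is constant on the coset and cancels in the conditional probability. Omit it. By Poisson summation and Eq. 7, the coset of $\Lambda$ has mass at least $M^m/(2\det\Lambda)$. Each coset of $\Lambda'$ inside it has mass at most $M^m\rho_{1/M}(\Lambda'^*)/(p\det\Lambda)$. The conditional probability is therefore at most $2\rho_{1/M}(\Lambda'^*)/p$.

Identify $\Lambda'^*/\Lambda^*$ with $\mathbb Z_p$, and let $D(j)$ be the least norm in coset $j$. Poisson summation shows that no coset has larger Gaussian mass than the lattice itself. Since $\pi(M^2-d^2)\geq M^2$, Eq. 7 gives
$$
\rho_{1/M}(\Lambda'^*)\leq\frac32\sum_{j\in\mathbb Z_p}e^{-M^2D(j)^2}.
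$$

Some $j$ has $D(j)\geq1/6$. To see this, take a shortest vector in a nonzero coset. If its length is below $1/6$, one of its multiples has length in $[1/6,1/3)$. That multiple is at distance at least $1/6$ from $\Lambda^*$, because $\Lambda$ is fine.

Let $A_t=\{j:D(j)\leq t\}$. For $0<t<1/12$, set $n=\lceil1/(12t)\rceil$, so that $nt<1/6$. Since $D$ is subadditive, the $n$-fold sumset of $A_t$ is not all of $\mathbb Z_p$. The Cauchy–Davenport inequality gives $n(|A_t|-1)<p$. Thus $|A_t|\leq1+12pt$, which also holds trivially for $t\geq1/12$. Therefore
$$
\sum_je^{-M^2D(j)^2}=\int_0^\infty|A_t|\,2M^2t\,e^{-M^2t^2}\,dt\leq1+\frac{11p}{M}.
$$
The conditional probability is at most $3/p+33/M\leq36/M$. ∎

### C.2 Counting Informative Equalities

Take $a=x+\lfloor d^3/2\rfloor\mathbf 1$. The Gaussian tail bound puts $a$ in $\{0,\ldots,d^3-1\}^d$ with probability $1-o(1)$. It suffices to bound the success probability without conditioning on this event. Fix the algorithm's coins.

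Every element computed by a generic algorithm has an exponent that is a known affine function of $x$. With $t$ operations, all its observations are determined by at most $(t+d+1)^2$ adaptive tests of the form
$$
\langle c,x\rangle\equiv c_0\pmod p,
$$
where $p$ is a prime factor of the order. Append $d$ tests that check the coordinates of its answer modulo one fixed prime factor $p_0$. There are at most $N=(t+d+1)^2+d$ tests in total.

**The tracked coset.** We maintain a coset of a fine lattice $\Lambda$ that contains $x$, starting with $\mathbb Z^d$. Call a test *informative* if its left side is nonconstant modulo $p$ on the current coset. Other tests have answers determined by that coset. An informative test that holds is a *hit*.

After a hit, intersect the coset with the congruence. This multiplies $\det\Lambda$ by $p\leq d^5$. While the lattice is not fine, take a shortest nonzero $\xi\in\Lambda^*$, disclose $\langle\xi,x\rangle$, and pass to the resulting coset of $\Lambda\cap\xi^\perp$. Since $\xi$ is primitive, a disclosure lowers the rank by one and multiplies the determinant by $\|\xi\|<1/2$. Failed tests leave the coset unchanged.

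Every sublattice of $\mathbb Z^d$ has determinant at least one. After $k$ hits, the rank $m$ therefore satisfies
$$
1\leq d^{5k}\,2^{-(d-m)}. \tag{8}
$$

**Success requires many hits.** If the answer is correct, all the appended tests hold, and the final lattice lies in $p_0\mathbb Z^d$. If it were nonzero, the projection of some $e_i/p_0$ onto its span would be a nonzero dual vector shorter than $1/2$. Thus $m=0$. By Eq. 8, there are at least
$$
k_0=\lceil d/(5\log_2d)\rceil
$$
hits.

**Many hits are unlikely.** Fix a set $I$ of $k_0$ test positions, and consider the following modified run. At an informative test outside $I$, answer "false" without inspecting $x$. At a position in $I$, stop unless the test is a hit, and otherwise update the coset as above.

As long as this run continues, the conditional law of $x$ is exactly its original law restricted to the tracked coset. By Lemma C.1, the run passes all positions in $I$ with probability at most $(36/M)^{k_0}$.

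If the first $k_0$ hits of the true run occur at $I$, the two runs agree through the last position of $I$. A union bound now gives
$$
\Pr[\text{success}]\leq\binom N{k_0}\Big(\frac{36}{M}\Big)^{k_0}
\leq\Big(\frac{36eN}{k_0M}\Big)^{k_0}.
$$
We have $k_0M=\Omega(d^4/\log^2d)$. For $t\leq c\,d^2/\log d$ with a sufficiently small constant $c$, the right side is at most $2^{-k_0}$. This proves Theorem 4.10. ∎
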